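# Necessary and Sufficient Conditions for a Bounded-Strong Minimum in a Control Problem with Continuous and Bang-Bang Control Components: Riccati Approach without Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Osmolovskii and Maurer showed that an extremal with a continuous and a bang-bang control component is a strict bounded-strong minimum if a quadratic form is coercive on the critical cone, and they tested coercivity by a Riccati equation. We remove the coercivity assumption. Suppose that all Lagrange multipliers of the problem with frozen switching structure satisfy the strict minimum principle and the strict Legendre conditions, and that one of them is normal. Then the extremal is a bounded-strong minimum if and only if it is a local minimum of that problem. This can be decided within a family of extremals with $2n+1$ parameters, where $n$ is the state dimension. For a fixed initial state, terminal equality constraints and a unique multiplier, we let the Riccati solution restart with jumps of total rank $d$. This produces a function of $d$ variables which has a local minimum exactly when the extremal is a bounded-strong minimum, with the same order of growth. If the form is nonnegative, $d$ can be taken equal to its nullity, which is at most $n$. An example exhibits minima of order four and six which the second variation cannot detect.

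## 1 Introduction

Second order conditions give no answer when the second variation is nonnegative on the critical cone but has a kernel. In this paper we treat that case for control problems with an unconstrained *continuous* control and a *bang-bang* control which enters linearly and takes values in a polyhedron.

For this class, Osmolovskii and Maurer [14] stated that coercivity of a quadratic form is sufficient for a strict bounded-strong minimum, and derived a Riccati test for coercivity. The theory is developed in the books [11, 15]. In the pure bang-bang case, coercivity amounts to the second order sufficient condition for the induced problem in the switching times; see Agrachev, Stefani, Zezza [2] and Osmolovskii, Maurer [13]. Poggiolini and Spadini [16] treat a double switch. No-gap conditions, such as those of Christof and Wachsmuth [7], characterize quadratic growth rather than minimality. Recently, Agrachev and Motta [1] proved for piecewise regular extremals that absence of conjugate points is sufficient and that a bound on the Maslov index is necessary. All these conditions are of second order, so they cannot distinguish a minimum from a non-minimum with the same second variation. For smooth extremals, Bressan, Mazzola and Nguyen [4] give a third order necessary condition at a conjugate point.

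Our aim is a condition which is both necessary and sufficient for the minimum itself. We keep the strictness conditions of [14], which admit only simple switchings, and impose them on all multipliers. The data are only $C^2$, the multiplier need not be unique, and the minimum need not be isolated.

Several ideas are borrowed. Replacing a competitor by the solution of a localized problem, which is more regular, goes back to Brezis and Nirenberg [5]. Our use of a one-parameter family of penalized problems is related to Bobylev's deformation principle [3]. Reduction to the kernel of the Hessian is classical for smooth functionals; see Gromoll, Meyer [8] and, for mechanical systems, [6]. These smooth reductions do not apply directly here, since a strong neighborhood contains controls with arbitrarily many switchings. The estimate which overcomes this difficulty is Lemma 3.

In Sect. 2 we state the problem and introduce a family of extremals with jumps in the adjoint variable. In Sect. 3 we prove the main result, Theorem 1, under the assumption that all multipliers are strict and one is normal. Without this assumption we obtain a sufficient condition, Theorem 2, which holds whenever the condition of [14] holds. In Sect. 4 we extend the Riccati test to a necessary and sufficient one, Theorem 3, for a fixed initial state, terminal equality constraints and a unique multiplier. Sect. 5 contains two examples.

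## 2 Control Problem on a Fixed Time Interval

### 2.1 The Main Problem

Let $\Delta=[t_0,t_f]$ be fixed and $x(t)\in\mathbb R^n$. The *main problem* is:

$$\text{Minimize } J(p),\qquad p=(x(t_0),x(t_f)),\tag{1}$$

subject to

$$\dot x=f(t,x,u,v)=a(t,x,v)+B(t,x,v)u,\qquad u\in U,\quad (t,x,v)\in\mathcal Q,\tag{2}$$

$$F(p)\le0,\qquad K(p)=0,\qquad p\in\mathcal P.\tag{3}$$

The sets $\mathcal P,\mathcal Q$ are open, $U$ is a compact convex polyhedron, and $J,F,K,a,B$ are of class $C^2$. Either control may be absent. A *process* $\Pi=(x,u,v)$ is a solution of (2) with absolutely continuous $x$ and bounded measurable controls. It is *admissible* if it satisfies (3).

We fix an admissible process $\hat\Pi=(\hat x,\hat u,\hat v)$ such that $\hat v$ is continuous, $(t,\hat x(t),\hat v(t))\in\mathcal Q$ on $\Delta$, and

$$\hat u(t)=u^k\ \text{ on }(t_k,t_{k+1}),\qquad t_0<t_1<\dots<t_s<t_{s+1}=t_f,\qquad u^k\neq u^{k-1}.$$

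We put $\theta=\{t_1,\dots,t_s\}$, $w=(u,v)$, $\delta x=x-\hat x$, $\delta p=p-\hat p$, and we normalize $J(\hat p)=0$. Superscripts $k\pm$ denote one-sided limits at $t_k$, and $[\,\cdot\,]^k$ denotes the jump there. The letters $c,C$ stand for positive constants.

### 2.2 Lagrange Multipliers

Put $H=\psi f$ and $l=\alpha_0J+\alpha F+\beta K$, where $\psi,\alpha,\beta$ are row vectors. Functions written without arguments, or with the argument $t$ alone, are evaluated along $\hat\Pi$. Let $\Lambda_0$ be the set of tuples $\lambda=(\alpha_0,\alpha,\beta,\psi(\cdot))$ with absolutely continuous $\psi$ such that

$$\alpha_0\ge0,\quad\alpha\ge0,\quad\alpha F(\hat p)=0,\quad\alpha_0+\sum\alpha_i+\sum|\beta_i|=1,\tag{4}$$

$$\dot\psi=-H_x,\qquad\psi(t_0)=-l_{x_0},\qquad\psi(t_f)=l_{x_f},\tag{5}$$

$$H_v(t)=0\ \text{ on }\Delta\setminus\theta,\qquad[H]^k=0,\quad k=1,\dots,s.\tag{6}$$

For $\lambda\in\Lambda_0$ we have $l(\lambda,\hat p)=0$, and $l(\lambda,p)\le\alpha_0J(p)$ for admissible processes. We call $\lambda$ *normal* if $\alpha_0>0$. As in [14], we set

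$$D^k(H)=H_x^{k-}H_\psi^{k+}-H_x^{k+}H_\psi^{k-}-[H_t]^k.\tag{7}$$

**Definition 1.** A multiplier $\lambda\in\Lambda_0$ is *strict* if:

- (a) for each $t\in\Delta$, the set of minimizers of $H(t,\hat x(t),\psi(t),u,v)$ over $u\in U$, $(t,\hat x(t),v)\in\mathcal Q$, is $[\hat u(t-0),\hat u(t+0)]\times\{\hat v(t)\}$;
- (b) $H_{vv}(t\pm0)$ is positive definite for each $t\in\Delta$;
- (c) $D^k(H)>0$ for $k=1,\dots,s$.

At $t_0$ and $t_f$ only the existing one-sided limit is meant. The strict multipliers form the set $\mathrm{Leg}_+(M_0^+)$ of [14]. Since $H$ is affine in $u$, the whole segment has to be admitted in (a) at a switching time. By (a), each $u^k$ is a vertex of $U$.

### 2.3 Unessential Variables, Bounded-strong Minimum, Induced Problem

A group of state components is *unessential* if $f$ does not depend on them, $\mathcal P$ and $\mathcal Q$ do not restrict them, and $J,F,K$ are jointly affine in their endpoint values. The remaining components form the vector $\underline x$.

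**Definition 2.** $\hat\Pi$ is a *bounded-strong minimum* if for each compact $\mathcal C\subset\mathcal Q$ there is $\varepsilon>0$ such that $J(p)\ge0$ for all admissible processes with

$$|\delta x(t_0)|<\varepsilon,\qquad\|\underline x-\underline{\hat x}\|_\infty<\varepsilon,\qquad(t,x(t),v(t))\in\mathcal C\ \text{ a.e.}$$

The minimum is *strict* if $J(p)>0$ for all such $\Pi\ne\hat\Pi$.

**Definition 3.** The *induced problem* is the main problem restricted to processes with $u=u^k$ on $(t_k',t_{k+1}')$, where $t_0'=t_0$ and $t_{s+1}'=t_f$. Its variables are $(x(t_0),t_1',\dots,t_s',v)\in\mathbb R^n\times\mathbb R^s\times L^\infty$, and local minima refer to the norm of this space.

Conditions (4)–(6) are the Lagrange multiplier rule for the induced problem. If $v$ is absent, this is the finite-dimensional problem of [2, 13].

### 2.4 Extremals with Jumps in the Adjoint Variable

Let $\lambda\in\Lambda_0$ satisfy (b) and (c) of Definition 1, and denote its adjoint function by $\hat\psi$. Near the arc $\{(t,\hat x(t),\hat\psi(t)):t_k\le t\le t_{k+1}\}$, the equation $H_v(t,x,\psi,u^k,v)=0$ has a locally unique $C^1$ solution $v_k(t,x,\psi)$ which equals $\hat v$ on the arc. In particular, $\hat v$ is Lipschitz. Put

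$$\mathcal H_k(t,x,\psi)=H(t,x,\psi,u^k,v_k(t,x,\psi)),\qquad\sigma_k=\mathcal H_k-\mathcal H_{k-1}.$$

The gradient of $\mathcal H_k$ is $(H_t,H_x,H_\psi)$, so $\mathcal H_k\in C^2$. Consider the systems

$$\dot x=\partial_\psi\mathcal H_k,\qquad\dot\psi=-\partial_x\mathcal H_k.\tag{8}$$

At $(t_k,\hat x(t_k),\hat\psi(t_k))$ the function $\sigma_k$ vanishes. By (7), its derivative there along each of the systems with indices $k-1$ and $k$ equals $-D^k(H)<0$.

A *grid* is a finite set $\mathcal T\subset(t_0,t_f)\setminus\theta$. It divides $\Delta$ into *cells*, and the greatest length of a cell is its *mesh*.

Let $(x_0,\psi_0)$ be close to $(\hat x(t_0),\hat\psi(t_0))$, and let $\eta_\tau$, $\tau\in\mathcal T$, be small row vectors. We integrate (8) from $(x_0,\psi_0)$, beginning with $k=0$. We pass from $k-1$ to $k$ at the zero $t_k'$ of $\sigma_k$ near $t_k$, and we add $\eta_\tau$ to $\psi$ at each $\tau\in\mathcal T$. With the controls $(u^k,v_k)$ this yields a process, which we call a *$\mathcal T$-extremal*.

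The switchings are transversal. Hence the times $t_k'$ and the values of $x,\psi$ at grid points and at $t_f$ are $C^1$ functions of $(x_0,\psi_0,\eta)$. They are $C^{m-1}$ if $f\in C^m$, and analytic if $f$ is analytic. We may also prescribe $\eta_\tau$ as a smooth function of $x(\tau)$ and of further parameters. As $(x_0,\psi_0,\eta)\to(\hat x(t_0),\hat\psi(t_0),0)$, the $\mathcal T$-extremal tends to $\hat\Pi$ in the norm of the induced problem.

## 3 Optimality Conditions without Coercivity

### 3.1 Critical Cone, Quadratic Form and Main Results

We first recall the condition to be improved. Consider triples $\bar z=(\xi,\bar x,\bar v)$ with $\xi\in\mathbb R^s$, $\bar v\in L^2$ and

$$\dot{\bar x}=f_x\bar x+f_v\bar v\ \text{ on }\Delta\setminus\theta,\qquad[\bar x]^k=[f]^k\xi_k.\tag{9}$$

Put $\bar p=(\bar x(t_0),\bar x(t_f))$. By (5) and (6), $l_p\bar p=0$ for every such triple and every $\lambda\in\Lambda_0$. The *critical cone* $\mathcal K$ consists of the triples with $J'\bar p\le0$, $K'\bar p=0$, and $F_i'\bar p\le0$ for active $i$. With $\bar x^k_{av}=\frac12(\bar x^{k-}+\bar x^{k+})$, put

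$$\begin{aligned}\Omega(\lambda,\bar z)={}&\langle l_{pp}\bar p,\bar p\rangle+\sum_k\big(D^k(H)\xi_k^2-2[\dot\psi]^k\bar x^k_{av}\xi_k\big)\\&+\int_\Delta\big(\langle H_{xx}\bar x,\bar x\rangle+2\langle H_{xv}\bar v,\bar x\rangle+\langle H_{vv}\bar v,\bar v\rangle\big)dt.\end{aligned}\tag{10}$$

*Condition $\mathcal B$* requires a nonempty compact set $M$ of strict multipliers such that

$$\max_{\lambda\in M}\Omega(\lambda,\bar z)\ge c\big(|\xi|^2+|\bar x(t_0)|^2+\|\bar v\|_2^2\big)\quad\text{on }\mathcal K.$$

By [14, Theorem 1] (see also [15]), it implies a strict bounded-strong minimum. Our assumption contains no inequality for $\Omega$.

**Condition $\mathcal R$.** Every element of $\Lambda_0$ is strict, and at least one is normal.

Given a grid $\mathcal T$ and $q=(x_0,\psi_0,\nu)\in\mathbb R^{2n+1}$, let $\Pi(q)$ be the $\mathcal T$-extremal with initial values $(x_0,\psi_0)$ and jumps $\eta_\tau=-\nu\,\delta x(\tau)^T$. Let $p(q)$ be its pair of endpoints. Under Condition $\mathcal R$, it is defined near each *base point* $q^*=(\hat x(t_0),\psi(t_0),\nu)$ with $\lambda\in\Lambda_0$ and $\nu\ge0$, and $\Pi(q^*)=\hat\Pi$.

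**Theorem 1.** *Let Condition $\mathcal R$ hold, and let $\mathcal T$ be any grid of sufficiently small mesh. The following assertions are equivalent:*

- *(i) $\hat\Pi$ is a bounded-strong minimum;*
- *(ii) $\hat\Pi$ is a local minimum of the induced problem;*
- *(iii) each base point is a local minimum of the problem*

$$\text{Minimize } J(p(q))\quad\text{subject to}\quad F(p(q))\le0,\quad K(p(q))=0.\tag{11}$$

*The same equivalences hold for strict minima. In (iii), strictness means that $\Pi(q)=\hat\Pi$ for every feasible $q$ near the base point with $J(p(q))\le0$.*

In the pure bang-bang case, therefore, under Condition $\mathcal R$ every local solution of the switching time problem is a strong minimum, however degenerate it may be.

For the case in which Condition $\mathcal R$ fails, let $\mathcal G$ be the finite family consisting of $0$, $J$, the active $F_i$, and the functions $\pm K_i$.

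**Theorem 2.** *Let $\lambda^1,\dots,\lambda^m\in\Lambda_0$ be strict, and put*

$$\Psi_\kappa(p)=\max_il(\lambda^i,p)+\kappa\max_{g\in\mathcal G}g(p).\tag{12}$$

*Suppose that, for each $\kappa>0$, $\hat\Pi$ is a strict local minimum of $\Psi_\kappa$ among the processes of the induced problem, with the constraints $F\le0$, $K=0$ omitted. Then $\hat\Pi$ is a strict bounded-strong minimum of the main problem.*

We show in Sect. 3.5 that Condition $\mathcal B$ implies the hypothesis of Theorem 2.

### 3.2 Relaxed Processes

A *tube* is a compact set $\Gamma$ of pairs $(t,v)$, $t\in\Delta$, such that $(t,\hat x(t),v)\in\mathcal Q$ on $\Gamma$ and $\Gamma\supset\{|v-\hat v(t)|\le r\}$ for some $r>0$. Its sections are denoted by $\Gamma(t)$. A multiplier is *$\Gamma$-strict* if Definition 1 holds with $v$ restricted to $\Gamma(t)$. Every strict multiplier is $\Gamma$-strict.

Let $U_0$ be the set of vertices of $U$, and $W(t)=U_0\times\Gamma(t)$. A *$\Gamma$-process* is a pair $(x,\mu)$, where $\mu_t$ is a measurable family of probability measures on $W(t)$ and $\dot x=\mu_t[f(t,x,\cdot)]$. Here $\mu_t[\,\cdot\,]$ denotes the mean value.

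For small $\varepsilon$, the $\Gamma$-processes with $\|\delta x\|_\infty\le\varepsilon$ form a compact set with respect to uniform convergence of $x$ and weak-* convergence of $\mu$; see Warga [17]. An ordinary process with $v(t)\in\Gamma(t)$ becomes a $\Gamma$-process with the same trajectory when $u(t)$ is written as a measurable convex combination of vertices. We put

$$\gamma=\|\delta x\|_\infty^2+\Big(\int_\Delta\mu_t[|u-\hat u|]\,dt\Big)^2+\int_\Delta\mu_t[|v-\hat v|^2]\,dt.\tag{13}$$

For an ordinary process we put $\gamma=\|\delta x\|_\infty^2+\|u-\hat u\|_1^2+\|v-\hat v\|_2^2$. This does not exceed the value (13) of its representative.

For $\lambda\in\Lambda_0$, integration of $\frac d{dt}(\psi\,\delta x)$ gives

$$l_p\,\delta p=\int_\Delta\mu_t\big[H(t,x,\psi,\cdot)-H(t)-H_x(t)\delta x\big]dt.\tag{14}$$

We write $\Delta H(t,w)=H(t,\hat x(t),\psi(t),w)-H(t)$, and define $\Delta f$ and $\Delta H_x$ likewise.

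**Lemma 1.** *Let a strict multiplier exist, and let $\mathcal C\subset\mathcal Q$ be compact. Let $\Pi_j$ be admissible processes with*

$$(t,x_j,v_j)\in\mathcal C,\quad\delta x_j(t_0)\to0,\quad\|\underline x_j-\underline{\hat x}\|_\infty\to0,\quad\limsup J(p_j)\le0.$$

*Then there is a tube $\Gamma$ with $v_j(t)\in\Gamma(t)$ a.e. for large $j$, and $\|\delta x_j\|_\infty\to0$.*

*Proof.* For small $r$, take the union of $\{|v-\hat v(t)|\le r\}$ with the set of all $(t,v)$ such that $(t,x,v)\in\mathcal C$ for some $x$ with $|\underline x-\underline{\hat x}(t)|\le r$. This is the required tube.

The endpoints $p_j$ are bounded, and $l$ is affine in their unessential part. Hence $l(\lambda,p_j)-l_p\delta p_j\to0$. Since $H$ does not depend on the unessential components, (14) gives

$$\int_\Delta\Delta H(t,w_j)\,dt=l(\lambda,p_j)+o(1)\le o(1).$$

For strict $\lambda$ and $t\notin\theta$, the function $\Delta H(t,\cdot)$ is nonnegative on the compact set $U\times\Gamma(t)$ and vanishes only at $\hat w(t)$. Thus every subsequence has a further subsequence with $w_j\to\hat w$ a.e. Consequently $\dot x_j\to\dot{\hat x}$ in $L^1$. ∎

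### 3.3 A Lower Estimate for the Lagrange Function

Fix $h_0>0$ such that the intervals $\Delta_k=[t_k-h_0,t_k+h_0]$ are disjoint and lie in $(t_0,t_f)$. For $u\in U_0$ define

$$\chi(t,u)=\begin{cases}1,&t\in\Delta_k,\ t<t_k,\ u=u^k,\\-1,&t\in\Delta_k,\ t\ge t_k,\ u=u^{k-1},\\0&\text{otherwise.}\end{cases}$$

With the convention $\hat u(t_k)=u^k$, put $e(t,w)=|v-\hat v(t)|^2+e_0(t,u)$. Here $e_0=0$ if $u=\hat u(t)$, $e_0=|t-t_k|$ if $t\in\Delta_k$ and $\chi\neq0$, and $e_0=1$ in all other cases.

**Lemma 2.** *Let a $\Gamma$-strict multiplier exist. For $w\in W(t)$ the following estimates hold.*

- *(a) For each $\Gamma$-strict multiplier, $\Delta H\ge c\,e$.*
- *(b) For each solution $\psi$ of $\dot\psi=-H_x$ satisfying (6), $|\Delta H|\le C\|\psi\|_\infty\,e$.*

*Proof.* (a) We work on each closed arc $[t_k,t_{k+1}]$ separately. By compactness, it suffices to consider neighborhoods of the zeros of $\Delta H$. Near a zero with $u=\hat u$, the estimate follows from $H_v=0$ and $H_{vv}>0$.

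The other zeros occur at switching times. Let, for instance, $t<t_k$ and $u=u^k$, with $(t,v)$ near $(t_k,\hat v(t_k))$. Evaluating $\sigma_k$ and $v_k$ at $(t,\hat x(t),\psi(t))$, we have

$$\Delta H\ge\sigma_k+c|v-v_k|^2,\qquad\sigma_k\ge c|t-t_k|,\qquad|v_k-\hat v(t)|\le C|t-t_k|.$$

This gives (a). The case $t>t_k$ is symmetric.

(b) If $e_0=1$, the estimate is trivial. If $u=\hat u(t)$, it is Taylor's formula. If $\chi\ne0$, then by (6) both $\Delta H(t,u,\hat v(t))$ and $H_v(t,\hat x,\psi,u,\hat v(t))$ tend to zero as $t\to t_k$. They are Lipschitz in $t$, hence of order $\|\psi\|_\infty|t-t_k|$. Taylor's formula in $v$ completes the proof. ∎

For a grid $\mathcal T$ we put $N=N(\delta x)=\sum_{\tau\in\mathcal T}|\delta x(\tau)|^2$.

**Lemma 3.** *Let $\lambda$ be $\Gamma$-strict. For every grid of sufficiently small mesh there are $\rho,c,\varepsilon>0$ such that*

$$l(\lambda,p)+\rho N\ge c\gamma\tag{15}$$

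*for all $\Gamma$-processes with $\|\delta x\|_\infty\le\varepsilon$.*

*Proof.* Let $h\le1$ be the mesh. We take it so small that the cell containing $t_k$ lies in $\Delta_k$, and that the first and last cells meet no $\Delta_k$. The constants in the $O$-terms below do not depend on the grid. Put

$$E=\int_\Delta\mu_t[e]\,dt,\qquad\bar\chi(t)=\mu_t[\chi],\qquad\omega=\sqrt N+\sqrt{hE}.$$

*Step 1: size of the variation.* For fixed $t$ the function $\chi$ does not change sign, so $|\bar\chi|=\mu_t[|\chi|]\le1$. A function with values in $[0,1]$ and integral $m$ has first absolute moment at least $m^2/4$ about any point. Hence $\|\bar\chi\|_1\le C\sqrt E$.

Since $e$ is bounded and $\hat x,\psi,\hat v$ are Lipschitz,

$$\Delta f=\chi[f]^k+O(\sqrt e),\qquad\Delta H_x=\chi[H_x]^k+O(\sqrt e).\tag{16}$$

Here $k$ is the index with $t\in\Delta_k$; for all other $t$ we have $\chi=0$. Therefore

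$$\delta\dot x=\bar\chi[f]^k+O\big(\mu_t[\sqrt e]+|\delta x|\big).$$

Gronwall's inequality, started at a grid point, gives $\|\delta x\|_\infty\le C(\sqrt N+\sqrt E)$. Since also $|u-\hat u|\le C(|\chi|+e)$, we get $\gamma\le C(N+E)$.

On a cell with an endpoint $\tau\in\mathcal T$, the Cauchy–Schwarz inequality now yields

$$\delta x(t)=[f]^k\int_\tau^t\bar\chi\,dt'+O(\omega).\tag{17}$$

Summing over the cells, we obtain

$$|\delta p|^2+\|\delta x\|_2^2\le C\omega^2+Ch\|\bar\chi\|_1^2\le C\omega^2.$$

*Step 2: the mixed term.* From (14), (16), Lemma 2(a) and Step 1,

$$l(\lambda,p)\ge cE+\sum_k\int_{\Delta_k}\bar\chi\,[H_x]^k\delta x\,dt-C(\sqrt E\,\omega+\omega^2).$$

Let $d_0$ be the distance between $\theta$ and $\mathcal T$. Outside the cells which contain switching times, $|\bar\chi|\le\mu_t[e]/d_0$. This part of the sum is therefore $O(\varepsilon E/d_0)$.

On the cell $[\tau,\tau']$ containing $t_k$, put $A(t)=\int_\tau^t\bar\chi$. By (17),

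$$\int_\tau^{\tau'}\bar\chi\,[H_x]^k\delta x\,dt=\tfrac12A(\tau')^2[H_x]^k[f]^k+O(\sqrt E\,\omega).$$

Since $\tau'$ is also a grid point, (17) at $t=\tau'$ shows that $A(\tau')[f]^k=O(\omega)$. Moreover, $|A(\tau')|\le C\sqrt E$. Hence the whole integral is $O(\sqrt E\,\omega)$.

*Step 3.* We have shown that

$$l(\lambda,p)\ge cE-C\big(\sqrt E\,\omega+\omega^2+\varepsilon E/d_0\big).$$

If first $h$ and then $\varepsilon$ are chosen small, Young's inequality gives $l(\lambda,p)\ge\frac c2E-CN$. Together with $\gamma\le C(N+E)$, this proves (15). ∎

### 3.4 Replacement of Competitors by Extremals

**Lemma 4.** *Let every element of $\Lambda_0$ be $\Gamma$-strict, and let $\mathcal T$ be any grid. Let $G_j$ be $C^1$ functions of the values $\delta x(\tau)$, $\tau\in\mathcal T$. Suppose that $(x_j,\mu^j)$ minimizes $J+G_j$ among the admissible $\Gamma$-processes with $\|\delta x\|_\infty\le\varepsilon$, and that*

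$$\gamma(x_j,\mu^j)\to0,\qquad G_j'(\delta x_j)\to0.$$

*Then, along a subsequence, there are tuples $\lambda_j=(\alpha_{0j},\alpha_j,\beta_j,\psi_j)$ converging to some $\lambda\in\Lambda_0$ such that:*

- *(a) $(x_j,\mu^j)$ is an ordinary process, namely the $\mathcal T$-extremal with adjoint function $\psi_j$ and jumps $\eta_\tau=-\alpha_{0j}\,\partial G_j/\partial x(\tau)$;*
- *(b) $\psi_j$ satisfies the transversality conditions in (5) at $p_j$.*

*Proof.* *Step 1: minimum principle.* For large $j$ the constraint $\|\delta x\|_\infty\le\varepsilon$ is inactive. Given relaxed controls $\tilde\mu^1,\dots,\tilde\mu^m$, restrict the problem to the controls $\mu^j+\sum\epsilon_i(\tilde\mu^i-\mu^j)$ with small $\epsilon_i\ge0$. This is a $C^1$ problem in the variables $(x(t_0),\epsilon)$.

The Fritz John rule gives a tuple $\lambda_j$ satisfying (4) at $p_j$ and assertion (b). Its adjoint function solves $\dot\psi_j=-\mu^j_t[H_x(t,x_j,\psi_j,\cdot)]$ off $\mathcal T$ and has the jumps stated in (a). Moreover,

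$$\int_\Delta(\tilde\mu_t^i-\mu^j_t)\big[H(t,x_j,\psi_j,\cdot)\big]\,dt\ge0,\qquad i=1,\dots,m.$$

The normalized tuples form a compact set. By the finite intersection property, one tuple satisfies this inequality for all relaxed controls $\tilde\mu$. Taking for $\tilde\mu$ a measurable selection of minimizers, we see that $\mu^j_t$ is a.e. concentrated on the minimizers of $H(t,x_j,\psi_j,\cdot)$ over $W(t)$.

*Step 2: passage to the limit.* Along a subsequence, $(\alpha_{0j},\alpha_j,\beta_j)$ converges. Since $\gamma$ and the jumps tend to zero, $\psi_j$ converges uniformly to a function $\psi$, and the limit tuple $\lambda$ satisfies (4) and (5).

The integral inequality passes to the limit, so $\hat w(t)$ minimizes $H$ over $W(t)$ a.e. By continuity, $\hat w(t\pm0)$ minimizes $H$ over $U_0\times\{|v-\hat v(t)|\le r\}$ for every $t$. This gives (6). Thus $\lambda\in\Lambda_0$, and $\lambda$ is $\Gamma$-strict.

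*Step 3: structure.* Choose small intervals $I_k$ around the points $t_k$, free of grid points. By Definition 1(a) and compactness, the following holds for large $j$, uniformly in $t$. Every minimizer of $H(t,x_j,\psi_j,\cdot)$ over $W(t)$ has $v$ close to $\hat v(t)$. It has $u=\hat u(t)$ outside the intervals $I_k$, and $u\in\{u^{k-1},u^k\}$ on $I_k$.

Such a minimizer satisfies $H_v=0$, so it is of the form $(u^k,v_k)$ or $(u^{k-1},v_{k-1})$. On $I_k$, the velocity of $(x_j,\psi_j)$ is therefore a convex combination of the two fields (8). Consequently the derivative of $\sigma_k(t,x_j(t),\psi_j(t))$ is close to $-D^k(H)<0$, and this function has exactly one zero in $I_k$. The only minimizer is $(u^{k-1},v_{k-1})$ before this zero and $(u^k,v_k)$ after it. This proves (a). ∎

Let $G$ be a quadratic form in the grid values $\delta x(\tau)$. A *competitor* for $J+G$ is an admissible $\Gamma$-process different from $\hat\Pi$ with $J+G\le0$. It is *improving* if $J+G<0$.

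**Proposition 1.** *Let every element of $\Lambda_0$ be $\Gamma$-strict, let one of them be normal, and let the mesh of $\mathcal T$ be sufficiently small. Suppose that there are competitors for $J+G$ with $\|\delta x_j\|_\infty\to0$.*

*Then there is a sequence of competitors which are $\mathcal T$-extremals. Their multipliers $\lambda_j$ satisfy the transversality conditions and converge to an element of $\Lambda_0$, their trajectories converge uniformly to $\hat x$, and their jumps are*

$$\eta_\tau=-\alpha_{0j}\,\partial(G+\nu_jN)/\partial x(\tau),\qquad 0\le\nu_j\to\nu<\infty.$$

*If the given competitors are improving, so are the new ones.*

*Proof.* Apply Lemma 3 to a normal multiplier. After enlarging $\rho$ and changing $c$, we obtain

$$J+G+\rho N\ge c\gamma$$

for admissible $\Gamma$-processes with $\|\delta x\|_\infty\le\varepsilon$. Put $R_j=N(\delta x_j)^{1/2}$. On this compact set of processes, minimize

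$$\Theta_j=J+G+4\rho\big(\sqrt N-R_j\big)_+^2.$$

The last term is a multiple of the squared distance to a ball, so it is $C^1$ in the grid values.

The minimum is at most the value of $J+G$ at the given competitor, hence nonpositive. If it is negative, every minimizer is an improving competitor. If it is zero, the given competitor is a minimizer, and we choose it.

In both cases the minimizer satisfies

$$c\gamma+4\rho\big(\sqrt N-R_j\big)_+^2\le\rho N.$$

Hence $\sqrt N\le2R_j$ and $c\gamma\le4\rho R_j^2\to0$. At the minimizer, the gradient of the last term of $\Theta_j$ equals that of $\nu_jN$, where $\nu_j=4\rho(1-R_j/\sqrt N)_+\in[0,2\rho]$; if $N=0$ we take $\nu_j=0$. It remains to apply Lemma 4 and pass to a subsequence. ∎

### 3.5 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The implications (i) ⇒ (ii) ⇒ (iii) are immediate, in both versions, from the definitions and Sect. 2.4.

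Suppose that (i) fails. Lemma 1 gives a tube $\Gamma$ and improving competitors for $J$ with $\|\delta x_j\|_\infty\to0$. Apply Proposition 1 with $G=0$ and a grid adapted to $\Gamma$. It gives improving competitors which converge to $\hat\Pi$ in the norm of the induced problem. Thus (ii) fails.

Now fix one tube $\Gamma_0$, and let $\mathcal T$ be fine enough for Proposition 1 with this tube. If (ii) fails, there are improving competitors which are $\Gamma_0$-processes with $\|\delta x_j\|_\infty\to0$. Proposition 1 replaces them by processes $\Pi(q_j)$, where

$$q_j=\big(x_j(t_0),\psi_j(t_0),2\alpha_{0j}\nu_j\big)$$

tends to a base point. Thus (iii) fails.

For strict minima, omit the word "improving". ∎

*Proof of Theorem 2.* Suppose that the conclusion fails. Lemma 1 gives a tube $\Gamma$ and competitors $\Pi_j$ for $J$ with $\|\delta x_j\|_\infty\to0$. They satisfy $\Psi_\kappa(p_j)\le0$ for all $\kappa$. Introduce a constant scalar state $z$ and consider, on the processes (2), the problem

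$$\text{Minimize } z\quad\text{subject to}\quad l(\lambda^i,p)+\kappa g(p)\le z,\qquad i=1,\dots,m,\quad g\in\mathcal G.\tag{18}$$

The reference process is $(\hat\Pi,0)$, and the pairs $(\Pi_j,0)$ are competitors.

The set $\Lambda_0$ of problem (18) is nonempty, since $\lambda^i$ generates a multiplier concentrated on the constraint $(i,g=0)$. For each element of this set, the transversality conditions for $z$ give $\alpha_0=\frac12$.

The adjoint function of $x$ has the form $\frac12(\psi^*+\kappa\psi')$. Here $\psi^*$ is a convex combination of the $\psi^i$, and $\psi'$ solves the adjoint equation and is bounded independently of $\kappa$. By linearity, $\psi'$ satisfies (6). Lemma 2 now gives

$$\Delta H\ge\tfrac12(c-C\kappa)\,e.$$

For small $\kappa$ this yields Definition 1(a) on $\Gamma$, while (b) and (c) hold by continuity. Thus all multipliers of (18) are $\Gamma$-strict and normal.

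Proposition 1 provides competitors $(\Pi_j',z_j)$ which converge to $(\hat\Pi,0)$ in the induced problem. They satisfy $\Psi_\kappa(p_j')\le z_j\le0$. Moreover $\Pi_j'\ne\hat\Pi$, since otherwise $z_j=0$ and the pair would be the reference process. This contradicts the hypothesis. ∎

**Remark.** Condition $\mathcal B$ implies the hypothesis of Theorem 2. Indeed, $\Omega$ is linear in $\lambda$, so $M$ can be replaced by a finite subset $\{\lambda^i\}$ at the cost of halving $c$. Since $l_p\bar p=0$ on the solutions of (9), the critical cone of (18) is $\mathcal K\times\{0\}$. The multipliers concentrated on the constraints $(i,g=0)$ are strict and have the forms $\frac12\Omega(\lambda^i,\cdot)$. Hence Condition $\mathcal B$ holds for (18), and [14, Theorem 1] applied to (18) gives the hypothesis.

## 4 Riccati Approach

As in [14, Sect. 4], we now fix the initial state and omit the inequality constraints:

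$$\text{Minimize } J(x(t_f))\quad\text{subject to (2)},\quad x(t_0)=\hat x(t_0),\quad K(x(t_f))=0.\tag{19}$$

Throughout this section we assume that *$\Lambda_0$ consists of a single multiplier, which is strict and normal*. The functions $\mathcal H_k$ are positively homogeneous in $\psi$. We may therefore divide all multipliers by $\alpha_0$ and work with $\alpha_0=1$. The reference multiplier is written $(1,\hat\beta,\hat\psi)$, and its form (10) is written $\Omega(\bar z)$.

### 4.1 Quadratic Form $\Omega$ and Jacobi System

Let $\mathcal Z$ be the Hilbert space of solutions of (9) with $\bar x(t_0)=0$ and norm $\|\bar z\|^2=|\xi|^2+\|\bar v\|_2^2$. Then $\mathcal K=\{\bar z\in\mathcal Z:K_x\bar x(t_f)=0\}$.

Weak convergence in $\mathcal Z$ implies convergence of $\xi$ and uniform convergence of $\bar x$. Since $H_{vv}>0$, the form $\Omega+2G$ is a Legendre form in the sense of Hestenes [9] for every quadratic form $G$ in grid values. We use this as follows:

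**(L)** If $\|\bar z_j\|=1$, $\bar z_j\rightharpoonup\bar z$ and $\limsup(\Omega+2G)(\bar z_j)\le0$, then $\bar z\ne0$ and $(\Omega+2G)(\bar z)\le0$.

Given $\bar z\in\mathcal Z$ and a row vector $\bar\beta$, let $\bar\psi$ have jumps $\bar\eta_\tau$ at the grid points and satisfy

$$\begin{gathered}-\dot{\bar\psi}=\bar\psi f_x+\bar x^TH_{xx}+\bar v^TH_{vx},\qquad[\bar\psi]^k=[\dot\psi]^k\xi_k,\\\bar\psi(t_f)=\bar x(t_f)^Tl_{x_fx_f}+\bar\beta K_x.\end{gathered}\tag{20}$$

Put

$$r=\bar\psi f_v+\bar x^TH_{xv}+\bar v^TH_{vv},\qquad r_k=D^k(H)\xi_k-[\dot\psi]^k\bar x^k_{av}+\bar\psi^k_{av}[f]^k.\tag{21}$$

For $\bar z'\in\mathcal Z$ we integrate $\frac d{dt}(\bar\psi\bar x')$ and use $[\bar\psi\bar x']^k=[\bar\psi]^k\bar x'^k_{av}+\bar\psi^k_{av}[\bar x']^k$. For the bilinear form of $\Omega$ this gives

$$\Omega(\bar z,\bar z')+\bar\beta K_x\bar x'(t_f)-\sum_\tau\bar\eta_\tau\bar x'(\tau)=\int_\Delta r\,\bar v'\,dt+\sum_kr_k\xi_k'.\tag{22}$$

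The *Jacobi system* consists of (9), the first line of (20), and the equations $r=0$, $r_k=0$. The last equation can be written as

$$D^k(H)\xi_k=[\dot\psi]^k\bar x^{k-}-\bar\psi^{k-}[f]^k.$$

Hence a solution with $\bar x(t_0)=0$ is determined by $\bar\psi(t_0)$ and the $\bar\eta_\tau$.

This system is the linearization of the construction in Sect. 2.4, with $-\xi_k$ the variation of $t_k'$. Indeed, $r=0$ comes from $H_v=0$, and $r_k=0$ from $\sigma_k=0$. The jumps at $t_k$ express the continuity of $(x,\psi)$ at $t_k'$.

**Lemma 5.** *Let $\Omega+2G$ be positive definite on $\mathcal K$. Consider the $\mathcal T$-extremal with initial values $(\hat x(t_0),\psi_0)$ and jumps $\eta_\tau=-\partial G/\partial x(\tau)$. Then the shooting equations*

$$\psi(t_f)=J_x(x(t_f))+\beta K_x(x(t_f)),\qquad K(x(t_f))=0\tag{23}$$

*for $(\psi_0,\beta)$ have a nonsingular Jacobian at $(\hat\psi(t_0),\hat\beta)$.*

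*Proof.* An element of the kernel gives a solution of the Jacobi system with $\bar z\in\mathcal K$ and the terminal condition in (20). Identity (22) with $\bar z'=\bar z$ reads $(\Omega+2G)(\bar z)=0$, so $\bar z=0$.

Then $\bar\psi$ is continuous, solves the adjoint equation, satisfies (6), and has $\bar\psi(t_f)=\bar\beta K_x$. If $\bar\beta\ne0$, normalization gives an element of $\Lambda_0$ with $\alpha_0=0$, contrary to our assumption. Thus $\bar\beta=0$ and $\bar\psi=0$. ∎

### 4.2 $Q$-transformation with Restarts

Let $\mathcal T_0$ be a grid, possibly empty, and let $C_\tau$, $\tau\in\mathcal T_0$, be matrices of size $d_\tau\times n$. Put

$$d=\sum_\tau d_\tau,\qquad\pi\bar x=(C_\tau\bar x(\tau))_{\tau\in\mathcal T_0}\in\mathbb R^d.$$

**Definition 4.** A *Riccati solution with restarts $C_\tau$* is a symmetric matrix function $Q$ with the following properties.

- (a) On each interval of $\Delta\setminus(\theta\cup\mathcal T_0)$ it is $C^1$ up to the endpoints and satisfies
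$$\dot Q+Qf_x+f_x^TQ+H_{xx}-(H_{xv}+Qf_v)H_{vv}^{-1}(H_{vx}+f_v^TQ)=0.\tag{24}$$
- (b) At each $t_k\in\theta$,
$$[Q]^k=b_k^{-1}q_k^Tq_k,\quad q_k=([f]^k)^TQ^{k+}-[\dot\psi]^k,\quad b_k=D^k(H)+q_k[f]^k>0.\tag{25}$$
- (c) At each $\tau\in\mathcal T_0$, $\;Q(\tau-0)=Q(\tau+0)+C_\tau^TC_\tau$.
- (d) The matrix $l_{x_fx_f}-Q(t_f)$ is nonnegative on $\ker K_x$.

For $d=0$ these are the conditions of [14, Theorem 2] in their backward form. The jump condition (25) is due to Osmolovskii and Lempio [12]. Condition (c) allows us to raise $Q$ during the backward integration before it escapes to $-\infty$.

Let $\mathcal K_0=\{\bar z\in\mathcal K:\Omega(\bar z)=0\}$. For $d=0$, assertion (a) below is the test of [14] together with its converse, which is of a familiar type; cf. [12, 18].

**Proposition 2.**

- *(a) A Riccati solution with restarts $C_\tau$ exists if and only if $\Omega(\bar z)+|\pi\bar x|^2$ is positive definite on $\mathcal K$. In that case this form is coercive on $\mathcal K$.*
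- *(b) Such restarts always exist.*
- *(c) If $\Omega\ge0$ on $\mathcal K$, the least possible $d$ equals $\dim\mathcal K_0$, and $\dim\mathcal K_0\le n$.*

*Proof.* (a) Let $Q$ exist. We add the integral of $\frac d{dt}\langle Q\bar x,\bar x\rangle$ to $\Omega$ and subtract its value in terms of the boundary values and jumps. The terms at $t_k$ combine to

$$b_k\xi_k^2+2\xi_kq_k\bar x^{k-}+\langle[Q]^k\bar x^{k-},\bar x^{k-}\rangle,$$

and the term at $\tau\in\mathcal T_0$ is $-|C_\tau\bar x(\tau)|^2$. With $\bar h=(H_{vx}+f_v^TQ)\bar x+H_{vv}\bar v$, we obtain on $\mathcal Z$

$$\begin{aligned}\Omega(\bar z)+|\pi\bar x|^2={}&\langle(l_{x_fx_f}-Q(t_f))\bar x(t_f),\bar x(t_f)\rangle\\&+\sum_kb_k^{-1}(b_k\xi_k+q_k\bar x^{k-})^2+\int_\Delta\langle H_{vv}^{-1}\bar h,\bar h\rangle\,dt.\end{aligned}\tag{26}$$

This is nonnegative on $\mathcal K$. If it vanishes, then $\bar v$ and the $\xi_k$ are linear functions of the current state. Since $\bar x(t_0)=0$, it follows that $\bar z=0$.

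Conversely, let the form be positive definite on $\mathcal K$. For large $R$, the form

$$\tilde\Omega=\Omega+|\pi\bar x|^2+R|K_x\bar x(t_f)|^2$$

is coercive on $\mathcal Z$. Otherwise there would be unit vectors with $\tilde\Omega(\bar z_j)\le1/j$ for $R=j$, and a weak limit point would lie in $\mathcal K$ and contradict (L). In particular, $\Omega+|\pi\bar x|^2$ is coercive on $\mathcal K$.

We integrate backward from $Q(t_f)=l_{x_fx_f}+RK_x^TK_x$, which satisfies Definition 4(d). Suppose that $Q$ exists on $[t,t_f]$, where $t\notin\theta\cup\mathcal T_0$. Let $\tilde\Omega_t$ be the part of $\tilde\Omega$ located in $(t,t_f]$, considered on the solutions of (9) on $[t,t_f]$. The computation leading to (26) shows that

$$\langle Q(t)\zeta,\zeta\rangle=\min\{\tilde\Omega_t:\bar x(t)=\zeta\}.$$

Solutions with $\bar x(t)=0$ extend by zero to elements of $\mathcal Z$, so $\tilde\Omega_t$ is coercive on them, uniformly in $t$. Every solution with $\bar x(t)=\zeta$ is the sum of such a solution and the one with $\xi=0$, $\bar v=0$. Hence $|\langle Q(t)\zeta,\zeta\rangle|\le C|\zeta|^2$ with $C$ independent of $t$, and $Q$ cannot blow up.

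On reaching $t_k$, take the variation which vanishes before $t_k$, has $\xi_k=1$, and annihilates all later squares. The value of $\tilde\Omega$ on it is $b_k$. Thus $b_k>0$, and the integration continues down to $t_0$.

(b) Let $(\tau_i)$ be a dense sequence in $(t_0,t_f)\setminus\theta$. If no restarts were suitable, there would be unit vectors $\bar z_j\in\mathcal K$ with

$$\Omega(\bar z_j)+j\sum_{i\le j}|\bar x_j(\tau_i)|^2\le0.$$

A weak limit point $\bar z$ has $\bar x=0$, and by (L) we have $\bar z\ne0$ and $\Omega(\bar z)\le0$. This is impossible, because for $\bar x=0$

$$\Omega(\bar z)=\sum_kD^k(H)\xi_k^2+\int_\Delta\langle H_{vv}\bar v,\bar v\rangle\,dt.\tag{27}$$

(c) Since $\Omega\ge0$, the set $\mathcal K_0$ is the kernel of the bilinear form on $\mathcal K$. For $\bar z\in\mathcal K_0$ there is therefore a $\bar\beta$ with $\Omega(\bar z,\bar z')+\bar\beta K_x\bar x'(t_f)=0$ for all $\bar z'\in\mathcal Z$. Define $\bar\psi$ by (20) with $\bar\eta=0$. Then (22) gives $r=0$ and $r_k=0$. So $\bar z$ comes from a solution of the Jacobi system with $\bar x(t_0)=0$, and $\dim\mathcal K_0\le n$.

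The form $\Omega+|\pi\bar x|^2$ is positive definite on $\mathcal K$ exactly when $\pi$ is injective on $\mathcal K_0$. This requires $d\ge\dim\mathcal K_0$. By (27), the functionals $\bar x_i(\tau)$ separate the points of $\mathcal K_0$. Hence $\dim\mathcal K_0$ of them suffice. ∎

### 4.3 Reduction to a Function of $d$ Variables

Fix a Riccati solution with restarts. For $y=(y_\tau)\in\mathbb R^d$, consider the shooting equations (23) for $\mathcal T_0$-extremals with initial state $\hat x(t_0)$ and jumps

$$\eta_\tau=-(C_\tau\delta x(\tau)-y_\tau)^TC_\tau.$$

By Proposition 2, Lemma 5 with $G=\frac12|\pi\delta x|^2$, and the implicit function theorem, they have a locally unique solution for small $y$. It depends on $y$ in a $C^1$ manner. Let $\Pi_y$ be the resulting admissible process, with trajectory $x_y$. The *reduced function* is

$$\phi(y)=J(x_y(t_f))+\tfrac12|\pi\delta x_y-y|^2.\tag{28}$$

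It is computed from ordinary differential equations alone. We shall identify it as an envelope of Moreau type.

**Lemma 6.** *For each tube $\Gamma$ there are $c,\varepsilon>0$ such that, on the set $\mathcal A$ of admissible $\Gamma$-processes with $\|\delta x\|_\infty\le\varepsilon$,*

$$J+\tfrac12|\pi\delta x|^2\ge c\gamma.\tag{29}$$

*Moreover, for all sufficiently small $y$,*

$$\phi(y)=\min_{\mathcal A}\big(J+\tfrac12|\pi\delta x-y|^2\big).\tag{30}$$

*Proof.* Take a sufficiently fine grid $\mathcal T\supset\mathcal T_0$, and put $G=\frac12|\pi\delta x|^2-\nu_0N$. By coercivity, we can choose $\nu_0>0$ so that $\Omega+2G$ is positive definite on $\mathcal K$. The same is then true of $\Omega+2(G+\nu N)$ for every $\nu\ge0$.

Suppose that $J+G$ has competitors with $\|\delta x_j\|_\infty\to0$. Proposition 1 gives solutions of (23) for the forms $G+\nu_jN$, with $\nu_j\to\nu$ and $(\psi_{0j},\beta_j)\to(\hat\psi(t_0),\hat\beta)$, whose processes differ from $\hat\Pi$. But $\hat\Pi$ solves (23) for every value of the parameter $\nu$. By Lemma 5 and the implicit function theorem, it is the only solution nearby. This is a contradiction.

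Hence $J+\frac12|\pi\delta x|^2\ge\nu_0N$ on $\mathcal A$ for small $\varepsilon$. Lemma 3 gives $J+\rho N\ge c\gamma$ on $\mathcal A$, and the two inequalities imply (29).

The minimum in (30) is attained. Comparing a minimizer with $\hat\Pi$ and using (29), we get

$$c\gamma\le\langle\pi\delta x,y\rangle\le C|y|\sqrt\gamma.$$

So $\gamma\le C|y|^2$. Along any sequence $y_j\to0$, Lemma 4 therefore applies with the grid $\mathcal T_0$. Together with the local uniqueness for (23), it shows that the minimizer is $\Pi_y$ for all small $y$. ∎

For $m\ge2$ we say that $\hat\Pi$ has *growth of order $m$* if for each compact $\mathcal C\subset\mathcal Q$ there are $c,\varepsilon>0$ such that $J(p)\ge c\gamma^{m/2}$ for all admissible processes in the neighborhood of Definition 2.

**Theorem 3.** *In problem (19), let $\Lambda_0$ consist of a single multiplier, which is strict and normal. Take any Riccati solution with restarts, and let $\phi$ be the reduced function (28). Then $\phi$ is $C^2$ near $0\in\mathbb R^d$, and $\phi(0)=0$, $\phi'(0)=0$. It is $C^m$ if the data are $C^m$, and analytic if they are analytic. Furthermore:*

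- *(a) $\hat\Pi$ is a (strict) bounded-strong minimum if and only if $0$ is a (strict) local minimum of $\phi$;*
- *(b) $\hat\Pi$ has growth of order $m\ge2$ if and only if $\phi(y)\ge c|y|^m$ near $0$ for some $c>0$;*
- *(c) $\langle\phi''(0)y,y\rangle=\min_{\bar z\in\mathcal K}\big(\Omega(\bar z)+|\pi\bar x-y|^2\big)$.*

*Proof.* By (28), $\phi\in C^1$. By (30),

$$\phi(y')\le J(x_y(t_f))+\tfrac12|\pi\delta x_y-y'|^2,$$

with equality at $y'=y$. Therefore

$$\nabla\phi(y)=y-\pi\delta x_y.\tag{31}$$

The right-hand side is as smooth as the shooting solution, which proves the regularity assertions.

(a) If $\hat\Pi$ is a minimum, then $\phi(y)\ge J(x_y(t_f))\ge0$ for small $y$. If the minimum is strict, $\phi(y)=0$ forces $\Pi_y=\hat\Pi$, and then $y=0$ by (28).

For the converse, by Lemma 1 it suffices to consider admissible $\Gamma$-processes with small $\|\delta x\|_\infty$. Taking $y=\pi\delta x$ in (30), we get

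$$J(p)\ge\phi(\pi\delta x).\tag{32}$$

So $J(p)\ge0$ if $0$ is a local minimum of $\phi$. If that minimum is strict and $J(p)\le0$, then $\pi\delta x=0$, and (29) gives $\gamma=0$.

(b) Let $\phi(y)\ge c|y|^m$. If the growth failed, there would be admissible processes in shrinking neighborhoods with $J(p_j)<\gamma_j^{m/2}/j$. The $\gamma_j$ are bounded, so Lemma 1 applies. By (32), $J(p_j)\ge c|\pi\delta x_j|^m$. Then (29) gives

$$c\gamma_j\le J(p_j)+CJ(p_j)^{2/m}\le C'J(p_j)^{2/m},$$

a contradiction.

Conversely, growth of order $m$ applied to $\Pi_y$ gives, for small $y$,

$$\phi(y)\ge c|\pi\delta x_y|^m+\tfrac12|\pi\delta x_y-y|^2\ge c'|y|^m.$$

(c) The derivative $\bar z_y\in\mathcal K$ of the family at $0$ in the direction $y$ solves the Jacobi system with $\bar\eta_\tau=-(C_\tau\bar x_y(\tau)-y_\tau)^TC_\tau$. By (22),

$$\Omega(\bar z_y,\bar z')+\langle\pi\bar x_y-y,\pi\bar x'\rangle=0\qquad\text{for all }\bar z'\in\mathcal K.$$

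Thus $\bar z_y$ minimizes the convex functional in (c). The minimal value is $\langle y-\pi\bar x_y,y\rangle$, which equals $\langle\phi''(0)y,y\rangle$ by (31). ∎

For $d=0$, Theorem 3 returns the conclusion of [14] for a unique multiplier. If $\Omega(\bar z)<0$ for some $\bar z\in\mathcal K$, then (c) with $y=\pi\bar x$ shows that there is no minimum. The case left open by the second order theory is described by the following corollary.

**Corollary 1.** *Under the assumptions of Theorem 3, let $\Omega\ge0$ on $\mathcal K$ and $\mathcal K_0\neq\{0\}$. Choose the restarts with $d=\dim\mathcal K_0\le n$. Then $\phi''(0)=0$, and the following assertions hold.*

- *(a) Let the data be $C^m$, and let the Taylor expansion of $\phi$ begin with a nonzero form $\phi_m$ of degree $m$. If $\phi_m$ takes a negative value, in particular if $m$ is odd, then $\hat\Pi$ is not a bounded-strong minimum. If $\phi_m$ is positive definite, then $\hat\Pi$ is a strict bounded-strong minimum with growth of order $m$.*
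- *(b) If the data are analytic and $\hat\Pi$ is a strict bounded-strong minimum, then it has growth of some finite order.*

*Proof.* The map $\pi:\mathcal K_0\to\mathbb R^d$ is bijective, so the minimum in Theorem 3(c) is zero for every $y$. Assertion (a) follows from Taylor's formula and Theorem 3. For (b), use Theorem 3 and the inequality of Łojasiewicz [10]: a real analytic function with an isolated zero at $0$ satisfies $|\phi(y)|\ge c|y|^m$ near $0$ for some $m$. ∎

## 5 Examples

### 5.1 Minima of Order Four and Six

For a parameter $\kappa\ge-\frac32$, put $b(t)=t+\kappa t^3+t^5$ and consider the problem

$$\text{Minimize }\int_{-1}^1\Big(\tfrac14v^2+(x-b(t))u\Big)dt,\qquad\dot x=v,\quad x(-1)=x(1)=0,\quad|u|\le1.$$

The cost is represented by an unessential state, which we suppress. The corresponding row and column of $Q$ are zero. We have $H=\frac14v^2+\psi v+(x-b)u$, and

$$\hat u=\operatorname{sign}t,\qquad\hat v=2|t|-1,\qquad\hat x=t|t|-t,\qquad\psi=\tfrac12-|t|$$

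is an extremal. The equation $H_v=0$ shows that the multiplier is unique and normal.

The switching function is

$$\hat x-b=-t\,(2-|t|+\kappa t^2+t^4).$$

The last factor is at least $(1-|t|)+(t^2-\frac34)^2+\frac7{16}>0$. Also $H_{vv}=\frac12$ and $D^1(H)=4$. Thus the multiplier is strict.

The quadratic form does not depend on $\kappa$:

$$\Omega=4\xi^2+4\xi\bar x(0)+\tfrac12\int_{-1}^1\bar v^2dt\ \ge\ (2\xi+\bar x(0))^2\quad\text{on }\mathcal K.$$

It vanishes exactly for $\bar x=-2\xi(1-|t|)$. So $\dim\mathcal K_0=1$, and both Condition $\mathcal B$ and the Riccati test of [14] fail.

Here (24) reads $\dot Q=2Q^2$, and (25) reads $[Q]^1=1$. Starting from $Q(1)=0$, we get $Q=0$ on $(0,1]$ and $Q=-1/(1+2t)$ to the left of $0$. This solution would blow up at $t=-\frac12$. A restart with $C_\tau=2$ at $\tau=-\frac38$ resets it to zero, so $d=1$.

In the induced problem, $u=\operatorname{sign}(t-t')$. Put $v_{t'}(t)=2|t-t'|-1-t'^2$. Integrating the term $xu$ by parts and completing the square, we find that the increment of the cost is

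$$J=\tfrac14\|v-v_{t'}\|_2^2+\tfrac{1+\kappa}2\,t'^4+\tfrac13\,t'^6.\tag{33}$$

By Theorem 1, the extremal is a strict bounded-strong minimum for $\kappa\ge-1$, and it is not a minimum for $-\frac32\le\kappa<-1$.

The processes $\Pi_y$ belong to the induced problem, on which $|\pi\delta x|\le C(|t'|+\|v-v_{t'}\|_2)$. Hence (28) and (33) give $\phi(y)\ge cy^4$ for $\kappa>-1$, and $\phi(y)\ge cy^6$ for $\kappa=-1$. By Theorem 3(b), the growth is of order four and six, respectively. The processes with $v=v_{t'}$ show that these orders cannot be lowered.

### 5.2 The Role of Condition $\mathcal R$

Condition $\mathcal R$ concerns all of $\Lambda_0$. It is not enough to impose it on the multipliers which satisfy the minimum principle. On $[0,1]$, let

$$\dot x_1=v,\qquad\dot x_2=v^2,\qquad\dot x_3=v^3,\qquad x(0)=0,\qquad\hat v=0,$$

with $J=x_2-x_1^2-x_1^3$ and $K=x_3-2x_1^3$ at $t=1$. Then $H=\alpha_0v^2+\beta v^3$. The minimum principle forces $\beta=0$, and the remaining multiplier is strict and normal. The set $\Lambda_0$, however, also contains elements with $\beta\ne0$.

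Write $v=\eta+\tilde v$ with constant $\eta$ and $\int\tilde v=0$, and put $S=\int\tilde v^2$. Then $J=S-\eta^3$, and the constraint becomes

$$\eta^3=3\eta S+\int_0^1\tilde v^3dt.\tag{34}$$

If $\|v\|_\infty\le\frac1{10}$, then (34) gives $|\eta|^3\le S/2$. Hence $J\ge S/2$, and $J=0$ only for $v=0$. So $\hat v$ is a strict local minimum of the induced problem.

Now let $\tilde v=2$ on a set of measure $\epsilon<\frac13$, and $\tilde v=-2\epsilon/(1-\epsilon)$ elsewhere. Then

$$\int_0^1\tilde v^3dt=\frac{2(1-2\epsilon)}{1-\epsilon}\,S>S.$$

Let $\eta$ be the positive root of (34). The resulting process is admissible and has $J<0$. As $\epsilon\to0$, the controls remain bounded and the trajectories tend uniformly to zero. Thus $\hat v$ is not a bounded-strong minimum.
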